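\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\td}{\tau_{\mathrm{d}}}
\newcommand{\tc}{\tau_{\mathrm{c}}}
\newcommand{\tp}{\tau_{\mathrm{p}}}
\newcommand{\htd}{\hat{\tau}_{\mathrm{d}}}
\newcommand{\btd}{\bar{\tau}_{\mathrm{d}}}
\newcommand{\dtd}{\dot{\tau}_{\mathrm{d}}}
\newcommand{\eps}{\varepsilon}

\title{Exogenous Disturbance Estimation for Unknown Smooth Euler-Lagrangian Systems Using Probing Torques:\\ Sharp Thresholds and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based disturbance observers return the sum of the external torque and the modeling error. This paper determines when the two can be separated during a single motion of a smooth, fully actuated Euler-Lagrangian system. The external torque is assumed to depend on time only, to vanish initially, and to have H\"older smoothness $s$. The actuators have bounded amplitude but unrestricted bandwidth. Given exact positions, one arbitrarily small random probing torque and one causal estimator recover each such torque with $s>3/2$ with probability one. They use no knowledge of the inertia, Coriolis, gravity or friction terms. For position errors bounded by a small $\eps$, we find the order of the minimax error over all sampled feedback strategies. This result concerns uniformly regular families of plants with an uncertain position-dependent load, and robustly feasible tasks that start at rest and change this load. The order is $\eps^{(2s-3)/(2s+5)}$ for $s>3/2$ with randomization, and $\eps^{(s-2)/(s+2)}$ for $s>2$ without it. At and below the respective thresholds, the error is bounded away from zero, even if $\eps=0$ and only one scalar parameter is unknown.
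\end{abstract}

\noindent\textbf{Keywords:} disturbance estimation, Euler-Lagrangian system, model uncertainty, fault detection and isolation, signal injection, minimax estimation.

\section{Introduction}

A robot that works next to people has to tell the forces they exert from the forces needed for its own motion. Collision detection, isolation and reaction all rely on this distinction~\cite{haddadin}. When no force sensor is installed, it must be drawn from the applied torques and the joint positions. This paper asks how accurately that can be done when the dynamics of the robot are not known.

Many solutions exist when a model is available. They include general-momentum observers~\cite{deluca}, integral sliding mode observers~\cite{zlw} and algebraic estimators~\cite{lomakin}. Zhang and Wollherr~\cite{zw} designed a sliding mode observer that avoids the inverse inertia matrix and velocity feedback. For a known mass, the problem reduces to differentiation, whose optimal accuracy under bounded noise is well understood~\cite{levant,seeber}. With an imperfect model, however, such methods reconstruct $\td+\eta$, where $\td$ is the external torque and $\eta$ is the modeling error. This is explicit in~\cite{zw}, where $\eta$ is required to be much smaller than $\td$. The same paper assumes that $\td$ is a function of time that does not depend on the state. Since $\eta$ does depend on the motion, one may ask whether this difference is enough to remove $\eta$ altogether.

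Earlier approaches to such a separation use additional data or structure. Learning methods train on contact-free motion~\cite{factr}, or separate intermittent, state-independent disturbances from the model statistically~\cite{haninger}. Other methods exploit periodicity~\cite{goodzeit}, or disturbance models and designed excitation~\cite{guo,zhou}. Two ideas are particularly close to ours. High-frequency signal injection reveals local derivatives of a system~\cite{combes}, and random inputs make linear regression consistent under arbitrary noise that is independent of them~\cite{goldenshluger,granichin}. To our knowledge, these works do not determine which disturbances can be separated from unknown nonlinear dynamics in a fixed time, or with what accuracy.

The contribution of this paper is an answer to both questions, for smooth plants, time-dependent disturbances with known initial value, and actuators of unrestricted bandwidth. We construct a model-free estimator and bound its error (Theorem~\ref{th:upper}). With exact positions and random probing, a limiting version is almost surely exact when the disturbance has piecewise smoothness $s>3/2$ (Theorem~\ref{th:exact}). Under Assumptions~\ref{as:reg}--\ref{as:unc}, which describe a feasible motion under an uncertain load, we prove matching lower bounds for every $s>0$ (Theorem~\ref{th:main}). The threshold is $s=2$ for deterministic strategies and $s=3/2$ for randomized ones. These numbers have a simple origin. A probe of duration $h$ displaces the robot by about $h^2$, while the disturbance departs from a polynomial by about $h^s$. Averaging over $1/h$ random signs gains a further factor $h^{1/2}$. Sec.~\ref{sec:main} contains the formulation, the estimator and all proofs. Sec.~\ref{sec:ex} gives an example, and Sec.~\ref{sec:concl} concludes.

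\section{Main Results}\label{sec:main}

We begin by defining the optimal estimation error. Next, we transform the system into a local polynomial model and design an estimator for it. We then bound the error of this estimator and show that its order cannot be improved.

\subsection{Problem Formulation}

Consider a system with $n$ degrees of freedom,
\begin{equation}\label{eq:plant}
M(q)\ddot q+H(q,\dot q)=\tau+\td(t),\qquad 0\le t\le 1,
\end{equation}
where $H$ collects the Coriolis, centrifugal, gravity and friction terms, $\tau$ is the applied torque, and $\td$ is the external torque. A \emph{plant} is a pair $(M,H)$ of $C^\infty$ maps, with $M(q)$ symmetric and positive definite for all $q\in\R^n$. The general momentum is $\xi=M(q)\dot q$. We write $\|\cdot\|$ for the 2-norm and $If(t)=\int_0^t f$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

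Let $s>0$ and $m=\lceil s\rceil$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of $f,\dots,f^{(m-1)}$ and the H\"older constant of $f^{(m-1)}$ with exponent $s-m+1$. In particular, $s=1$ means Lipschitz continuity. A constant torque can be moved freely between $H$ and $\td$, so one reference value is necessary. For $L>0$, we therefore take the disturbance class
\begin{equation*}
\mathcal D=\{\td:\ \td(0)=0,\ \|\td\|_{C^s}\le L\}.
\end{equation*}

A \emph{sensor} is any causal rule that turns the applied torque into a record $y$ with $\|y(t)-q(t)\|\le\eps$ for all $t$. The rule may depend on the plant and on $\td$. Encoder quantization is an example. A \emph{strategy} has a random seed and finitely many update instants, which may be arbitrarily dense. At each instant, it uses the seed and the past record to choose the torque waveform up to the next instant, subject to $\|\tau\|\le U$. At the end, it returns an estimate $\htd(1)$. It is \emph{deterministic} if it does not use the seed. All these maps are measurable.

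The plant belongs to a family $\mathcal P$. The robot starts at rest at $q_0$, and its task is to reach a set $\Omega$ at time $1$.

\begin{assumption}\label{as:reg}
On every ball, $M$, $M^{-1}$, $H$ and each of their derivatives are bounded uniformly over $\mathcal P$. For every bound on the right side of (\ref{eq:plant}), the motions from $(q_0,0)$ exist on $[0,1]$, and their states are bounded uniformly over $\mathcal P$.
\end{assumption}

\begin{assumption}\label{as:task}
There are $\alpha,\eps_0>0$ and a deterministic zero-order-hold controller, with period $1/K_0$ for an integer $K_0$ and output bounded by $U-\alpha$, that achieves $q(1)\in\Omega$. It does so for all plants in $\mathcal P$, all $\td\in\mathcal D$, all measurement errors bounded by $\eps_0$, and all additional torques bounded by $\alpha$.
\end{assumption}

\begin{assumption}\label{as:unc}
The family $\mathcal P$ contains plants $\Sigma_\theta=(M,H+\theta g)$, $0\le\theta\le1$, where $g=g(q)$ is smooth and bounded, $g(q_0)=0$, and $\|g\|\ge\rho>0$ on $\Omega$.
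\end{assumption}

\begin{remark}
Assumption~\ref{as:reg} does not require a parametrization of the plants. For revolute manipulators with dissipative friction, its state bound follows from the energy balance. Assumption~\ref{as:task} leaves a margin $\alpha$, however small, for probing. Assumption~\ref{as:unc} says that the task changes an uncertain load, such as gravity or a cable force. It is used only for lower bounds. Some task is needed for these, since a robot that is held still does not experience a change in its load.
\end{remark}

A strategy is \emph{admissible} if $q(1)\in\Omega$ for every seed, plant, disturbance and sensor. The quantity to be determined is
\begin{equation*}
\mathcal E_{\mathrm{ran}}(\eps)=\inf_{\text{admissible strategies}}\ \ \sup_{\mathcal P,\ \mathcal D,\ \text{sensors}}\ \mathbb E\,\|\htd(1)-\td(1)\|,
\end{equation*}
where the expectation is over the seed. Restricting the infimum to deterministic strategies defines $\mathcal E_{\mathrm{det}}(\eps)$.

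\subsection{System Transformation}

Write (\ref{eq:plant}) as
\begin{equation*}
\tau=\Phi(q,\dot q,\ddot q)-\td(t),\qquad \Phi(q,v,a)=M(q)a+H(q,v).
\end{equation*}
Regarded as a function of four independent arguments $(t,q,v,a)$, the right side has partial derivative $-\dtd$ with respect to $t$, whatever the plant is. We will fit this function locally by a polynomial. The role of probing is to make the fit unique along a single trajectory.

Let $s>1$. Divide $[0,1]$ into \emph{blocks} $[t_k,t_{k+1})$, where $t_k=kh$ and $1/h$ is an integer. Put $q_k=q(t_k)$ and $v_k=\dot q(t_k)$. For $z=(u,X,Y,Z)\in\R^{1+3n}$, an invertible matrix $A$ and a vector $b$, define
\begin{equation}\label{eq:maps}
\begin{split}
\kappa_k(z)&=(t_k+hu,\ q_k+huv_k+h^2X,\ v_k+hY,\ Z),\\
T(z)&=(u,\ AX+bu^2/2,\ AY+bu,\ AZ+b).
\end{split}
\end{equation}
Give weight one to $u$ and the entries of $Y$, weight two to those of $X$, and weight zero to those of $Z$. Let $\mathcal V$ be the space of polynomials in $z$ that are affine in $Z$ and have weighted degree at most $m$. We norm it by the largest absolute coefficient. Its dimension is $\nu>m$. Composition with either map in (\ref{eq:maps}) sends $\mathcal V$ injectively into itself, and is therefore a bijection of $\mathcal V$.

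A set of $\nu$ points is \emph{unisolvent} if arbitrary values at these points have a unique interpolant in $\mathcal V$. For a waveform $w:[0,1)\to\R^n$, put
\begin{equation*}
z^w(u)=\big(u,\ I^2w(u),\ Iw(u),\ w(u)\big).
\end{equation*}

\begin{lemma}\label{lm:probe}
There are an integer $\ell$, a waveform $\psi$ that is constant on each cell $[i/\ell,(i+1)/\ell)$ with $\|\psi\|\le1$, and distinct left endpoints of cells $u_1,\dots,u_\nu$, such that the points $z^\psi(u_i)$ are unisolvent. These objects depend only on $n$ and $m$.
\end{lemma}

\begin{proof}
Point evaluations span the dual of $\mathcal V$. Hence the interpolation determinant is a nonzero polynomial in the coordinates of $\nu$ points. We can thus choose unisolvent points $(u_i,X_i,Y_i,Z_i)$ with rational $0<u_1<\dots<u_\nu<1$. Take $\ell$ such that $0,u_1,\dots,u_\nu$ are cell endpoints at least three cells apart. Set $\psi=Z_i$ on the cell starting at $u_i$. A double integrator can be steered to any state by two consecutive constant inputs. Successively for each $i$, use the two cells before $u_i$ to obtain $I^2\psi(u_i)=X_i$ and $I\psi(u_i)=Y_i$, with $\psi=0$ on all remaining cells. Finally, scale $\psi$ to amplitude at most one. Scaling is a map of the form $T$, so it preserves unisolvence.
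\end{proof}

Let $\Pi_w:(\R^n)^\nu\to\mathcal V^n$ denote interpolation at the points $z^w(u_i)$. We call $w$ \emph{$\Gamma$-exciting} if $\Pi_w$ exists, and both its norm and $\sup\|w\|$ are at most $\Gamma$. For the reflection $R(z)=(u,-X,-Y,-Z)$ and any data $\mathbf e$, we have
\begin{equation}\label{eq:reflect}
z^{-w}=R\circ z^w,\qquad \Pi_{-w}\mathbf e=(\Pi_w\mathbf e)\circ R .
\end{equation}
In particular, $-w$ is $\Gamma$-exciting whenever $w$ is.

\subsection{Observer Design}

On block $k$, we apply
\begin{equation*}
\tau(t_k+hu)=\tc(t_k+hu)+w_k(u),\qquad 0\le u<1,
\end{equation*}
where $\tc$ is the command of the task controller and $w_k$ is a probing waveform. At the times $t_{ki}=t_k+hu_i$, we form data points $p_{ki}=(t_{ki},\hat q_{ki},\hat v_{ki},\hat a_{ki})$ in one of two modes.

\emph{Sampled mode.} The command is constant on the block, $w_k$ is constant on each cell, and $\eps\le h^4$. Take $m+3$ equally spaced samples of $y$ in the cell that starts at $t_{ki}$, and interpolate them by a polynomial of degree at most $m+2$. Its value and first two derivatives at $t_{ki}$ are $\hat q_{ki},\hat v_{ki},\hat a_{ki}$.

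\emph{Exact mode.} The command is Lipschitz on the block, $w_k$ is right-continuous, and $\eps=0$. The data are the value and the first two right derivatives of $y=q$ at $t_{ki}$.

In either mode, find $\hat P_k\in\mathcal V^n$, written in the variables $(t,q,v,a)$, and numbers $r_{ki}\in\R^n$ from
\begin{equation}\label{eq:fit}
\hat P_k(p_{ki})=\tau(t_{ki}),\qquad r_{ki}=-\partial_t\hat P_k(p_{ki}),\qquad i=1,\dots,\nu .
\end{equation}
If the points are not unisolvent, set $\hat P_k=0$. Let $r_k(t)$ be the polynomial of degree less than $\nu$ with $r_k(t_{ki})=r_{ki}$. The estimate is
\begin{equation}\label{eq:observer}
\Delta_k=\int_{t_k}^{t_{k+1}}\!r_k,\qquad
\htd(t)=\sum_{l<k}\Delta_l+\int_{t_k}^{t}r_k,\qquad t_{k+1}\le t<t_{k+2}.
\end{equation}
It is causal and uses only $y$ and $\tau$. The next lemma shows that its leading error changes sign with the probe.

\begin{lemma}\label{lm:block}
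Let $s>1$, let $\|\td\|_{C^s}\le L$ on block $k$, and let $w_k$ be $\Gamma$-exciting. For $h\le h_0$, in either mode,
\begin{align}
r_{ki}&=\dtd(t_{ki})+h^{s-2}\,\Theta_{ki}\,\xi(t_k)+O(h^{s-1}+\eps h^{-4}),\label{eq:rate}\\
\partial_a\hat P_k(p_{ki})&=M(q_k)+O(h).\label{eq:inertia}
\end{align}
The matrix $\Theta_{ki}=O(1)$ is determined by $h$, $w_k$ and the restriction of $\td$ to the block, and it is odd in $w_k$. The constants and $h_0>0$ depend only on $n,s,L,\Gamma$ and on bounds for the following: the state, the command and its Lipschitz constant, and the derivatives of $M,M^{-1},H$ of orders $0$ to $m+2$ within distance one of the motion.
\end{lemma}

\begin{proof}
Write $w=w_k$, $M_k=M(q_k)$ and $\eps_h=h^{s+1}+\eps h^{-2}$. Note that $\eps_h\le2h^2$.

\emph{Step 1: the local model.} Let $\btd$ be the Taylor polynomial of $\td$ of degree $m-1$ at $t_k$. Then $e(u)=(\td-\btd)(t_k+hu)$ is $O(h^s)$. The parameter $h$ enters $\Phi\circ\kappa_k$ only through $hu$, $h^2X$ and $hY$. Its Taylor polynomial of degree $m$ in $h$ therefore belongs to $\mathcal V^n$. Subtracting $\btd(t_k+hu)$ gives $P\in\mathcal V^n$ with
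\begin{equation}\label{eq:taylor}
P=(\Phi-\btd)\circ\kappa_k+O(h^{m+1})
\end{equation}
in the $C^1$ sense on bounded sets of $z$. In these coordinates, $\partial_t$ becomes the operator $\mathcal LP=h^{-1}\partial_uP-h^{-2}(\partial_XP)v_k$. Since $m\ge s$, for $0\le u\le 1$ we obtain
\begin{equation}\label{eq:grad}
\mathcal LP=-\dtd(t_k+hu)+O(h^{s-1}),\qquad \partial_ZP=M_k+O(h),\qquad \partial_{(u,X,Y)}P=O(h).
\end{equation}

\emph{Step 2: the data.} Put $Q(u)=h^{-2}\big(q(t_k+hu)-q_k-huv_k\big)$. Define $\bar Q$ in the same way from the motion $\bar q$ that has the same state at $t_k$ and the same torque $\tau(t)$, but the disturbance $\btd$. In (\ref{eq:maps}), take
\begin{equation*}
A=M_k^{-1},\qquad b=A\big(\tc(t_k)+\td(t_k)-H(q_k,v_k)\big).
\end{equation*}
The states of both motions change by $O(h)$ on the block. By Gronwall's inequality, they differ from each other by $O(h^{s+1})$. Thus (\ref{eq:plant}) yields
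\begin{equation}\label{eq:Q}
\bar Q''=Aw+b+O(h),\qquad Q''-\bar Q''=Ae+O(h^{s+1}),
\end{equation}
and $Q,Q',\bar Q,\bar Q'$ vanish at zero.

Let $\hat z_i=\kappa_k^{-1}(p_{ki})$ and $\bar z_i=(u_i,\bar Q(u_i),\bar Q'(u_i),\bar Q''(u_i))$. Let $D_i$ be the linear operation that produces a value and two derivatives at $u_i$ in the chosen mode. It is exact on affine functions, so $\hat z_i=(u_i,D_iQ)+O(\eps h^{-2})$. In sampled mode, $\tau$ is constant on the cell. Hence $\bar q^{(m+3)}=O(1)$ and $\bar Q^{(m+3)}=O(h^{m+1})$ there, which gives $(u_i,D_i\bar Q)=\bar z_i+O(h^{m+1})$. In exact mode this relation holds without error. It follows from (\ref{eq:Q}) that
\begin{equation}\label{eq:points}
\hat z_i=\bar z_i+\big(0,\ D_i(AI^2e)\big)+O(\eps_h)=T\big(z^w(u_i)\big)+O(h).
\end{equation}
Let $e_i=O(h^s)$ be the second-derivative component of $D_i(I^2e)$. The vector $\mathbf e=(e_1,\dots,e_\nu)$ does not depend on the plant, the motion or the probe. By (\ref{eq:taylor}) and the equation of $\bar q$, we have $\tau(t_{ki})=P(\bar z_i)+O(h^{m+1})$. Combining this with (\ref{eq:grad}), (\ref{eq:points}) and $M_kA=I_n$ gives
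\begin{equation}\label{eq:residual}
\tau(t_{ki})-P(\hat z_i)=-e_i+O(\eps_h).
\end{equation}

\emph{Step 3: the fit.} By (\ref{eq:points}), the points $T^{-1}(\hat z_i)$ are within $O(h)$ of $z^w(u_i)$. For small $h$ they are unisolvent, and their interpolation operator is $\Pi_w+O(h)$. By the invariance of $\mathcal V$, the points $p_{ki}$ are unisolvent as well. Put $W=(\hat P_k\circ\kappa_k-P)\circ T\in\mathcal V^n$. Equation (\ref{eq:residual}) shows that
\begin{equation*}
W=-\Pi_w\mathbf e+O(\eps_h)=O(h^s+\eps_h).
\end{equation*}
Together with (\ref{eq:grad}), this proves (\ref{eq:inertia}). Moreover,
\begin{equation*}
r_{ki}=-\mathcal LP(\hat z_i)-\mathcal L(W\circ T^{-1})(\hat z_i).
\end{equation*}
The $\partial_u$ part of the last term is $O(h^{s-1}+\eps_h/h)$. For its $\partial_X$ part, use $\partial_X(W\circ T^{-1})=\big((\partial_XW)\circ T^{-1}\big)M_k$ and $M_kv_k=\xi(t_k)$. Since $\eps_hh^{-2}=h^{s-1}+\eps h^{-4}$, we obtain (\ref{eq:rate}) with
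\begin{equation*}
\Theta_{ki}=-h^{-s}\,\partial_X(\Pi_w\mathbf e)\big(z^w(u_i)\big).
\end{equation*}
This matrix is bounded, and it is odd in $w$ by (\ref{eq:reflect}).
\end{proof}

\subsection{Disturbance Estimation}

We now add up the errors of the blocks, first for noisy samples and then for exact positions.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:reg} hold, $s>1$, $\alpha>0$ and $\td\in\mathcal D$. Use the sampled mode with $w_k=\sigma_k\alpha\psi$, $\sigma_k=\pm1$, and any blockwise constant command such that $\|\tau\|\le U$. For $h\le h_0$ and $\eps\le h^4$, the following bounds hold uniformly over $\mathcal P$ and $\mathcal D$.

(a). For any signs, $\displaystyle\sup_{h\le t\le1}\|\htd(t)-\td(t)\|\le C\big(h^{s-2}+\eps h^{-4}\big)$.

(b). If the signs are independent and uniform, and $\td$ does not depend on them, then
\begin{equation*}
\mathbb E\sup_{h\le t\le1}\|\htd(t)-\td(t)\|\le C\big(h^{s-3/2}+\eps h^{-4}\big).
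\end{equation*}
Here, the command and the measurement error may depend on the signs.
\end{theorem}

\begin{proof}
(a). Since $\nu>m$, polynomial interpolation at the times $t_{ki}$ reproduces $\dtd$ on $[t_k,t_{k+2}]\cap[0,1]$ up to $O(h^{s-1})$. Lemma~\ref{lm:block} therefore gives
\begin{equation}\label{eq:increment}
\Delta_k=\td(t_{k+1})-\td(t_k)+h^{s-1}\Theta_k\,\xi(t_k)+O(h^s+\eps h^{-3}),
\end{equation}
where $\Theta_k$ is a fixed linear combination of the $\Theta_{ki}$. Likewise, the last integral in (\ref{eq:observer}) differs from $\td(t)-\td(t_k)$ by $O(h^{s-1}+\eps h^{-3})$. Summing over at most $1/h$ blocks proves the claim.

(b). The state and the acceleration are bounded, so $\xi$ is bounded and Lipschitz. Summation by parts gives, for every realization of the signs,
\begin{equation}\label{eq:abel}
\Big\|\sum_{l<k}\Theta_l\,\xi(t_l)\Big\|\le\big(\sup\|\xi\|+\sup\|\dot\xi\|\big)\,S,\qquad S=\max_k\Big\|\sum_{l<k}\Theta_l\Big\|.
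\end{equation}
The matrix $\Theta_l$ is a bounded odd function of $w_l$ alone. These matrices are thus independent and have mean zero. Doob's $L^2$ inequality, applied to each entry, yields $\mathbb ES\le Ch^{-1/2}$. Summing (\ref{eq:increment}) completes the proof.
\end{proof}

\begin{remark}
The variable $S$ involves neither the plant nor the controller. This is why Theorem~\ref{th:upper} applies in closed loop. The restriction to exogenous disturbances cannot simply be dropped, since a torque of the form $\td=f(q,\dot q)$ is indistinguishable from a change of $H$.
\end{remark}

In the next theorem, piecewise regular functions are right-continuous and have finitely many break points. The estimator does not know these points, the exponent $s$, or any bound on the plant or the disturbance.

\begin{theorem}\label{th:exact}
For every $n$ and $\alpha>0$, there are a random signal $\tp$ with $\|\tp\|\le\alpha$ and a causal estimator, using only the applied torque and the exact position, with the following property. Fix $\td$ with $\td(0)=0$ that is piecewise $C^s$ for some $s>3/2$. With probability one, for every plant, every piecewise Lipschitz command $\tc$, and every solution of (\ref{eq:plant}) on $[0,1]$ with $\tau=\tc+\tp$, the estimator returns the left limit $\td(t^-)$ at every $t\in(0,1]$.
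\end{theorem}

\begin{proof}
\emph{Step 1: the probe.} We may decrease $s$ to a rational number in $(3/2,2]$, so we use $m=2$ throughout. By continuity, there is $\lambda\in(0,1/2]$ such that all waveforms within uniform distance $2\lambda$ of $\pm\psi$ are $\Gamma$-exciting with a common $\Gamma$. Extend $\psi$ by zero, take independent uniform signs $\sigma_{jk}$, and set
\begin{equation*}
\tp(t)=\sum_{j\ge1}\alpha\lambda^j\sum_{k\ge0}\sigma_{jk}\,\psi(t/h_j-k).
\end{equation*}
Here $1/h_1$ and all ratios $h_j/(\ell h_{j+1})$ are integers. The series converges uniformly. Its sum is right-continuous, has left limits, and is bounded by $\alpha$.

On a block of length $h_j$, the levels below $j$ are constant, and we count them as part of the command. The other levels form $w_k$. These waveforms are independent for different $k$, and $w_k$ has the same law as $-w_k$. The levels above $j$ have total amplitude at most $2\lambda\cdot\alpha\lambda^j$. Hence each $w_k$ is $\Gamma_j$-exciting, where $\Gamma_j$ does not depend on the block lengths.

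The constants in Lemma~\ref{lm:block}, in (\ref{eq:increment}) and in the bound for $\mathbb ES$ are determined by $\Gamma_j$ and a finite list consisting of $s$, $L$ and the other bounds in that lemma. The entries of the list may be taken rational. Enumerate all such lists. Choose $h_j$ so small that, for each of the first $j$ lists and each of these constants $C\ge1$,
\begin{equation}\label{eq:diagonal}
h_j\le h_0,\qquad jCh_j^{s-3/2}\le2^{-j}.
\end{equation}
This choice depends only on $n$ and $\alpha$. For any given plant, disturbance, command and motion, (\ref{eq:diagonal}) applies for all large $j$.

\emph{Step 2: the continuous part.} Run (\ref{eq:fit}) in exact mode at each level $j$. Set $\Theta_k=0$ on blocks whose closure contains a break point of $\td$, and let $S_j$ be the maximum in (\ref{eq:abel}). By (\ref{eq:diagonal}), $\mathbb E\,h_j^{s-1}S_j\le2^{-j}$ for large $j$. Thus $h_j^{s-1}S_j\to0$ almost surely. This event involves only $\td$ and the signs, and we work on it from now on.

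Call a block \emph{bad} if its closure contains a break point of $\td$ or $\tc$, and \emph{good} otherwise. The number of bad blocks is bounded independently of $j$. Let $\tilde\tau_{\mathrm d}(t)$ be $\td(t)$ minus the sum of its jumps in $(0,t]$. This function is Lipschitz. By (\ref{eq:increment}), (\ref{eq:abel}) and (\ref{eq:diagonal}), the sum of $\Delta_k$ over the good blocks completed by time $t$ converges to $\tilde\tau_{\mathrm d}(t)$. Moreover, $\|\Delta_k\|=o(1/j)$ uniformly over good blocks.

The estimator does not know which blocks are good. It discards the $j$ completed increments of largest norm and adds the rest. For large $j$, at least one discarded block is good, so every retained increment is $o(1/j)$. The resulting sum differs from the sum over good blocks by at most $j+O(1)$ terms of size $o(1/j)$. Its limit is therefore also $\tilde\tau_{\mathrm d}(t)$.

\emph{Step 3: the jumps.} For $0<t'<t$, the last block that ends strictly before $t'$ is good when $j$ is large. By (\ref{eq:inertia}) and (\ref{eq:diagonal}), its matrices $\partial_a\hat P_k(p_{k1})$ converge to $M(q(t'))$. By (\ref{eq:plant}), the jump of $\td$ at $t'$ equals $M(q(t'))[\ddot q]-[\tau]$, where brackets denote jumps at $t'$. This expression is determined by the data, and vanishes except at finitely many $t'$. Adding its values to $\tilde\tau_{\mathrm d}(t)$ gives $\td(t^-)$.
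\end{proof}

\subsection{Optimal Estimation Accuracy}

For the lower bounds, we hide the model error $\theta g(q(t))$ inside a random disturbance. The motion depends on that disturbance through the plant and the feedback law. We therefore need an expansion in which each coefficient is known before its basis function becomes active.

Let $B$ be the cardinal B-spline of order $m+5$. We use the following standard facts~\cite{deboor}. It has $m+3$ continuous derivatives and support $[0,m+5]$, and its integer translates are locally linearly independent. The function $B(t)$ is a linear combination of $B(2t-i)$, $0\le i\le m+5$. The map $p\mapsto\sum_kp(k)B(\cdot-k)$ is a bijection of the polynomials of degree at most four. Put
\begin{equation*}
\beta_{jk}(t)=B''(2^jt-k),\qquad j\ge1,\quad 0\le k<2^j .
\end{equation*}
This function vanishes for $t\le k2^{-j}$.

\begin{lemma}\label{lm:spline}
There are linear functionals $\gamma_{jk}(f)$ of a continuous function $f$, depending only on its restriction to $[0,k2^{-j}]$, such that $f_J=\sum_{j\le J}\sum_k\gamma_{jk}(f)\beta_{jk}$ satisfies $\|f_J(t)\|\le C\sup_{[0,t]}\|f\|$ on $[0,1]$. If $f(0)=\dot f(0)=0$ and $\dot f$ is $1$-Lipschitz, then the following also hold.

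(a). $\|f-f_J\|\le C2^{-2J}$ and $\|I^2(f-f_J)\|\le C2^{-4J}$ on $[0,1]$. If $s>2$, then $\|f_J\|_{C^s}\le C2^{J(s-2)}$.

(b). $\sum_{j,k}2^{3j}\|\gamma_{jk}(f)\|^2\le C$.
\end{lemma}

\begin{proof}
The bijection above commutes with integer shifts, and a quartic is determined by five values. Hence there are weights $\omega_0,\dots,\omega_4$ such that
\begin{equation*}
\Lambda_j\varphi(t)=\sum_{k\in\mathbb Z}\ \sum_{i=0}^4\omega_i\,\varphi\big((k-i)2^{-j}\big)\,B(2^jt-k)
\end{equation*}
reproduces all polynomials of degree at most four. Its value at $t$ uses $\varphi$ only on $[t-C2^{-j},t]$. Take $\varphi=I^2f$, extended by zero to negative times. Expand $\Lambda_j\varphi-\Lambda_{j-1}\varphi$ in the functions $B(2^jt-k)$, and denote the coefficients by $2^{-2j}\gamma_{jk}(f)$. Each is a combination of the values $\varphi((k-i)2^{-j})$, $0\le i\le C$, with weights that depend only on $i$ and the parity of $k$. This proves the causality of $\gamma_{jk}$, and the coefficients vanish for $k\le0$. Since $\Lambda_0\varphi=0$ for $t\le1$, we have $f_J=(\Lambda_J\varphi)''$ and $I^2f_J=\Lambda_J\varphi$. Subtracting from $\varphi$ its linear Taylor polynomial at $t$ proves the first bound.

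(a). Now $\varphi$ has a fourth derivative bounded by one on $(-\infty,1]$. Let $p$ be its cubic Taylor polynomial at $t$. Polynomial reproduction gives
\begin{equation*}
(\Lambda_J\varphi)^{(l)}(t)=p^{(l)}(t)+O\big(2^{J(l-4)}\big),\qquad 0\le l\le m+2 .
\end{equation*}
The cases $l=2$ and $l=0$ are the first two claims. We also get $f_J^{(l)}=O(1+2^{J(l-2)})$ for $l\le m$. Interpolating between $l=m-1$ and $l=m$ gives the $C^s$ bound.

(b). By linear independence, the combination defining $\gamma_{jk}$ vanishes when $\varphi$ is a polynomial of degree at most four. Taylor's formula with cubic polynomial and integral remainder therefore yields
\begin{equation*}
\gamma_{jk}(f)=2^{-3j/2}\int_0^1\ddot f\,\chi_{jk},\qquad \chi_{jk}(t)=2^{j/2}\chi_{k\bmod2}(2^jt-k),
\end{equation*}
where $\chi_0,\chi_1$ are compactly supported cubic splines. They have mean zero, because $t^4$ is annihilated too. For $j'\ge j$, the zero mean of $\chi_{j'k'}$ and the Lipschitz continuity of $\chi_{jk}$ give $|\langle\chi_{jk},\chi_{j'k'}\rangle|\le C2^{-3(j'-j)/2}$. Each $\chi_{jk}$ overlaps at most $C2^{|j-j'|}$ functions of any level $j'$. The Gram matrix thus has bounded absolute row sums, and is a bounded operator by Schur's test. Consequently, $\sum_{j,k}\|\int_0^1\ddot f\chi_{jk}\|^2\le C\int_0^1\|\ddot f\|^2$.
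\end{proof}

Part (b) uses the usual almost-orthogonality argument of wavelet theory. The next lemma is a quantitative, causal form of a classical fact on translated random sequences~\cite{shepp}. Its proof is the Hellinger process argument~\cite{jacod}.

\begin{lemma}\label{lm:shift}
Let $x=(x_i)$ be a countable family of independent variables with density $\mu(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Assign a time to each index. Suppose that $\delta_i(x)$ is measurable and depends only on coordinates with strictly earlier times, and that $\sum_i\delta_i(x)^2\le1/10$ for all $x$. Then the probabilities that $x$ and $x+\delta(x)$ belong to any given measurable set differ by at most $1/2$.
\end{lemma}

\begin{proof}
Extend $\mu$ by zero. The derivative of $\sqrt\mu$ has squared $L^2$ norm $\pi^2/4$, so
\begin{equation*}
\phi(\delta):=\int\!\sqrt{\mu(t)\mu(t+\delta)}\,dt\ \ge\ 1-\pi^2\delta^2/8 .
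\end{equation*}
First let the family be finite, and order it by time. The map $x\mapsto x+\delta(x)$ is triangular, injective and volume-preserving. The Hellinger affinity of the two laws, that is, the integral of the geometric mean of their densities, is therefore
\begin{equation*}
\mathcal A=\mathbb E\prod_i\sqrt{\mu(x_i+\delta_i)/\mu(x_i)} .
\end{equation*}
If the $i$-th factor is divided by $\phi(\delta_i)$ for every $i$, the product has mean one by successive conditioning. Also $\prod_i\phi(\delta_i)\ge1-\pi^2/80$ for every $x$. Hence $\mathcal A\ge1-\pi^2/80$. The total variation distance is at most $\sqrt{1-\mathcal A^2}\le\pi/\sqrt{40}<1/2$.

For an infinite family and a set that involves finitely many coordinates, condition on the other coordinates of $x$ and apply the finite case. Such sets approximate every measurable set under the sum of the two laws.
\end{proof}

\begin{theorem}\label{th:main}
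Let $s>0$, and let Assumptions~\ref{as:reg}--\ref{as:unc} hold. For all sufficiently small $\eps\ge0$, the following relations hold with constants independent of $\eps$.

(a). $\mathcal E_{\mathrm{det}}(\eps)\asymp1$ if $s\le2$, and $\mathcal E_{\mathrm{det}}(\eps)\asymp\eps^{(s-2)/(s+2)}$ if $s>2$.

(b). $\mathcal E_{\mathrm{ran}}(\eps)\asymp1$ if $s\le3/2$, and $\mathcal E_{\mathrm{ran}}(\eps)\asymp\eps^{(2s-3)/(2s+5)}$ if $s>3/2$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The controller of Assumption~\ref{as:task} remains admissible when the probe is added. The estimate zero has error at most $L$. Above the thresholds, apply Theorem~\ref{th:upper} with $1/h$ a multiple of $K_0$. Take $h\asymp\eps^{1/(s+2)}$ in (a) and $h\asymp\eps^{2/(2s+5)}$ in (b). In both cases $\eps\le h^4$ for small $\eps$. If $\eps=0$, let $h\to0$.

\emph{A masking sensor.} Let $J$ be a positive integer or $\infty$, with the convention $f_\infty=f$. For the plant $\Sigma_\theta$ and $\td\in\mathcal D$, define a record $y$ by
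\begin{equation}\label{eq:mask}
M(y)\ddot y+H(y,\dot y)=\tau+\td-\theta\,(g\circ y)_J,\qquad y(0)=q_0,\quad\dot y(0)=0 .
\end{equation}
For $J=\infty$, this is the true motion $q$. For finite $J$, the causality in Lemma~\ref{lm:spline} lets us solve (\ref{eq:mask}) uniquely on successive intervals of length $2^{-J}$. Since $g$ is bounded, the right side is bounded independently of $J$. Assumption~\ref{as:reg} then bounds $y,\dot y,\ddot y$. Thus $f=g\circ y$ satisfies $f(0)=\dot f(0)=0$ and $\|\ddot f\|\le C$. We claim that
\begin{equation}\label{eq:close}
\|y(t)-q(t)\|\le C\theta2^{-4J},\qquad 0\le t\le 1.
\end{equation}
Indeed, $y$ is a motion of $\Sigma_\theta$ with the additional torque $\theta(f-f_J)$. The difference $\tilde q=y-q$ satisfies
\begin{equation*}
A_2\ddot{\tilde q}+A_1\dot{\tilde q}+A_0\tilde q=\theta(f-f_J),
\end{equation*}
where $A_2=M(y)$, $A_1=\int_0^1\partial_vH(q+\lambda\tilde q,\dot q+\lambda\dot{\tilde q})\,d\lambda$, and $A_0$ is bounded. Both accelerations are bounded, so $\dot A_2$, $\ddot A_2$ and $\dot A_1$ are bounded as well. The left side equals
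\begin{equation*}
\frac{d^2}{dt^2}(A_2\tilde q)+\frac{d}{dt}\big((A_1-2\dot A_2)\tilde q\big)+(A_0+\ddot A_2-\dot A_1)\tilde q .
\end{equation*}
Integrating twice gives $\|\tilde q(t)\|\le C\theta\|I^2(f-f_J)(t)\|+C\int_0^t\|\tilde q\|$. Lemma~\ref{lm:spline}(a) and Gronwall's inequality prove (\ref{eq:close}). Hence (\ref{eq:mask}) defines a sensor whenever $C\theta2^{-4J}\le\eps$.

Fix an admissible strategy and a seed. Let $q$ now denote the motion of $\Sigma_0$ under $\td\in\mathcal D$ with the exact sensor, and put
\begin{equation}\label{eq:twin}
\td^*=\td+\theta\,(g\circ q)_J .
\end{equation}
Then $q$ solves (\ref{eq:mask}) with $\td^*$ in place of $\td$. Suppose that $\td^*\in\mathcal D$. By induction over the update instants, the strategy produces the same torque, record and estimate on $\Sigma_\theta$ with the disturbance $\td^*$ and the masking sensor. However, $q(1)\in\Omega$ and Lemma~\ref{lm:spline}(a) imply, for large $J$,
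\begin{equation}\label{eq:gap}
\|\td^*(1)-\td(1)\|\ge\theta\rho/2 .
\end{equation}

\emph{Lower bound in (a).} Take $\td=0$. If $s\le2$, let $J=\infty$ and $\theta=c$. If $s>2$ and $\eps>0$, let $J$ be the least integer with $2^{-J(s+2)}\le\eps$, and let $\theta=c2^{-J(s-2)}$. For small $c$, the masking sensor is valid. Also $\td^*\in\mathcal D$, by the bound on the second derivative of $g\circ q$ in the first case and by Lemma~\ref{lm:spline}(a) in the second. By (\ref{eq:gap}), a deterministic strategy errs by at least $\theta\rho/4$ on one of the two plants.

\emph{Lower bound in (b).} The disturbance (\ref{eq:twin}) now depends on the seed, so it cannot be used directly. We use Le Cam's method with two mixtures~\cite{tsybakov}. If $s\le3/2$, let $J=\infty$ and $\vartheta=1$. If $s>3/2$ and $\eps>0$, let $J$ be the least integer with $2^{-J(s+5/2)}\le\eps$, and let $\vartheta=2^{-J(s-3/2)}$. Define
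\begin{equation*}
\td^x=c_1\vartheta\sum_{j\le J}2^{-3j/2}\sum_kx_{jk}\beta_{jk},\qquad\theta=c_2\vartheta .
\end{equation*}
The entries of the vectors $x_{jk}\in[-1,1]^n$ have density $\mu$, and are independent of each other and of the seed.

We check that $\td^x\in\mathcal D$ for all $x$ if $c_1$ is small. Clearly $\td^x(0)=0$. If $s>3/2$, level $j$ has $C^s$ norm at most $Cc_12^{-(J-j)(s-3/2)}$, and these bounds sum to at most $Cc_1$. If $s\le3/2$, the first and second derivatives of level $j$ are bounded by $Cc_12^{-j/2}$ and $Cc_12^{j/2}$. Therefore
\begin{equation*}
\|\dtd^x(t)-\dtd^x(t')\|\le Cc_1\sum_j\min\big(2^{-j/2},\,2^{j/2}|t-t'|\big)\le Cc_1|t-t'|^{1/2}.
\end{equation*}
This bounds the $C^{3/2}$ norm, and hence the $C^s$ norm, by $Cc_1$.

Fix the seed, and let $q^x$ be the motion of $\Sigma_0$ under $\td^x$ with the exact sensor. By Lemma~\ref{lm:spline}, the disturbance (\ref{eq:twin}) is $\td^{x+\delta(x)}$, where
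\begin{equation*}
\delta_{jk}(x)=(c_2/c_1)\,2^{3j/2}\,\gamma_{jk}(g\circ q^x).
\end{equation*}
Assign the time $k2^{-j}$ to the entries of $x_{jk}$. The closed-loop motion up to this time depends only on coordinates with strictly earlier times, and so does $\delta_{jk}$. For small $c_2$, Lemma~\ref{lm:spline}(b) gives $\sum\|\delta_{jk}\|^2\le1/10$, and (\ref{eq:close}) makes the masking sensor valid.

Let $E$ be the set of $x$, with all entries in $[-1,1]$, for which the error on $\Sigma_\theta$ under $\td^x$ and the masking sensor is less than $\theta\rho/4$. If $x+\delta(x)\in E$, then (\ref{eq:gap}) shows that the error on $\Sigma_0$ under $\td^x$ is at least $\theta\rho/4$. The probabilities of an error of at least $\theta\rho/4$ on the two plants therefore sum to at least
\begin{equation*}
1-\mathbb P(x\in E)+\mathbb P\big(x+\delta(x)\in E\big)\ge1/2,
\end{equation*}
by Lemma~\ref{lm:shift}. Now average over the seed. For one of the two plants and some fixed $x$, the expected error is at least $\theta\rho/16$. This has the stated order.
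\end{proof}

\begin{remark}
For $s\le3/2$, the proof uses exact positions, so velocity and acceleration sensors would not help. It also works for every smaller $\theta>0$, and thus gives an error proportional to the size of the model error. Bounded disturbances, as considered in~\cite{zw}, include this class. In the present setting, the need for a small modeling error is therefore a property of that disturbance class, and no other observer or probing signal can remove it.
\end{remark}

\section{Example}\label{sec:ex}

Consider a single link with uncertain gravity,
\begin{equation*}
\ddot q+(1+\theta)\sin q=\tau+\td,\qquad 0\le\theta\le1,\qquad q(0)=\dot q(0)=0 .
\end{equation*}
Take $L=\alpha=1/2$, $U=9/2$ and $\Omega=[1/2,5/2]$. Assumption~\ref{as:reg} is immediate. Under the constant command $\tc=4$ and any probe bounded by $\alpha$, we have $1\le\ddot q\le5$ as long as $0\le q\le\pi$. Hence $q(1)\in\Omega$, which verifies Assumption~\ref{as:task}. Assumption~\ref{as:unc} holds with $g=\sin q$ and $\rho=2/5$.

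Table~\ref{tb:rates} lists the errors given by Theorem~\ref{th:main}. For comparison, its first row gives the classical order $\eps^{s/(s+2)}$ for a known free mass, where the task is to estimate a second derivative~\cite{levant,seeber}. At $s=2$, every admissible deterministic strategy has an error floor, while random signs make the error tend to zero. The orders in the last two rows stay the same if this one-parameter family is enlarged to any family satisfying Assumptions~\ref{as:reg} and~\ref{as:task}.

\begin{table}[htbp]
\centering
\caption{Order of the optimal estimation error.}\label{tb:rates}
\begin{tabular}{lcccc}
\toprule
 & $s=1$ & $s=2$ & $s=3$ & $s=4$\\
\midrule
Known free mass & $\eps^{1/3}$ & $\eps^{1/2}$ & $\eps^{3/5}$ & $\eps^{2/3}$\\
Uncertain plant, randomized & $1$ & $\eps^{1/9}$ & $\eps^{3/11}$ & $\eps^{5/13}$\\
Uncertain plant, deterministic & $1$ & $1$ & $\eps^{1/5}$ & $\eps^{1/3}$\\
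\bottomrule
\end{tabular}
\end{table}

Sinusoidal, square and triangular pulses, such as those tested in~\cite{zw}, are piecewise smooth. With exact positions, Theorem~\ref{th:exact} recovers them almost surely on any smooth plant. This is a statement about the information in the data, and we do not claim that the construction is ready for hardware. For $n=7$ and $m=2$, the fit (\ref{eq:fit}) already has $\nu=416$ coefficients per joint, and the probe must switch on a correspondingly fine grid.

\section{Conclusion}\label{sec:concl}

We have determined when an exogenous torque with known initial value can be separated from the unknown smooth dynamics of a moving Euler-Lagrangian system. Under Assumptions~\ref{as:reg}--\ref{as:unc}, the worst-case error can be made to vanish with the position noise exactly when $s>2$ for deterministic strategies, and exactly when $s>3/2$ for randomized ones. Above these thresholds, a model-free estimator attains the optimal order. The upper bounds rely on smooth friction and on arbitrarily fast actuation and sampling. The optimal accuracy under limited actuator bandwidth, joint elasticity or Coulomb friction remains to be determined.

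\end{document}
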